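# A SHORT PROOF OF THE LIMIT THEOREM FOR THE KERNEL ESTIMATOR OF THE SPARSITY FUNCTION UNDER IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Nakayama (2011) that the importance-sampling kernel estimator of the sparsity function is consistent and asymptotically normal. The estimated quantile is handled by integrating one elementary moment bound over a deterministic interval. The proof covers every case of the original theorem and needs only a second moment of the likelihood ratio. For asymptotic normality, it replaces the Fourier conditions by a Lipschitz kernel and an essentially bounded density, and the bandwidth condition $nh_n^4\to\infty$ by $nh_n^3\to\infty$. It still requires $nh_n^5\to0$, positivity and smoothness at the quantile, and the usual decay and moment conditions on the kernel. The other four theorems of that paper follow from the same estimates, although for two statements involving the bias we assume an essentially bounded density. An example shows that those two statements fail without an added hypothesis.

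## 1 INTRODUCTION

Let $F$ be a distribution function with density $f$ and $p$-quantile $\xi_p$. The asymptotic variance of a quantile estimator involves the *sparsity function* $1/f(\xi_p)$, so a confidence interval for $\xi_p$ calls for an estimate of it. A natural choice is the reciprocal of a kernel density estimator evaluated at the estimated quantile. For crude Monte Carlo (CMC), this estimator is treated by Jones (1992) and Soni, Dewan, and Jain (2012). Jacobsen and Neumeyer (2026) compare it with alternatives.

Nakayama (2011) extends the kernel theory of Parzen (1962) to importance sampling (IS). That paper culminates in its Theorem 5, which we take as its main theorem: under the conditions recalled in Section 2.2, the IS estimator of the sparsity function is consistent and obeys a central limit theorem (CLT). The proofs are deferred to a manuscript that, to our knowledge, has not appeared. We therefore compare our argument with the published methods for such problems.

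The difficulty is that the density estimator and its evaluation point come from the same sample. The mean value theorem leaves a derivative of the estimator at a random point, which one usually controls by a uniform limit theorem. We instead integrate the derivative of the *centered* estimator over a deterministic interval with length of order $n^{-1/2}$. The expectation then passes inside the integral, where the variance formula for a sample mean suffices. For Lipschitz kernels, this one step serves for both consistency and the CLT. The original consistency statement also admits some non-Lipschitz kernels, and for these we use, and reprove, a short Fourier bound of Parzen (1962).

Section 2 sets up the estimators and states the original theorem. Section 3 proves it under weaker hypotheses and compares the proof with earlier approaches. Section 4 treats the other theorems of Nakayama (2011), and Section 5 concludes.

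## 2 BACKGROUND

### 2.1 IS Estimators

Let $X_1,X_2,\ldots$ be independent with a density $g$ such that $f=0$ wherever $g=0$. The likelihood ratio is a function $L\ge0$ with $Lg=f$. Probabilities, expectations and variances are taken under $g$. For a kernel $k$ and bandwidth $h=h_n>0$, put $k_h(u)=k(u/h)/h$ and
$$\hat f_n^*(y)=\frac1n\sum_{j=1}^nL(X_j)\,k_h(y-X_j).$$
We keep the labels that Nakayama (2011) gives to the kernel conditions.

**Assumption A1** The kernel $k$ is bounded and integrable, $\int k(x)\,dx=1$, and $xk(x)\to0$ as $|x|\to\infty$.

**Assumption A2** $\int x^2|k(x)|\,dx<\infty$ and $\int xk(x)\,dx=0$.

Write $\rho_k=\int k^2(x)\,dx$, $\eta_k=\int x^2k(x)\,dx$, $\psi(t)=\int e^{-itx}k(x)\,dx$ and $\phi(t)=\int e^{itx}f(x)\,dx$.

Fix $0<p<1$ and let $\xi=\xi_p=\inf\{y:F(y)\ge p\}$. The two IS quantile estimators of Glynn (1996) invert the nondecreasing functions
$$\hat F_{n,1}(y)=\frac1n\sum_{j=1}^nL(X_j)I(X_j\le y),\qquad \hat F_{n,2}(y)=1-\frac1n\sum_{j=1}^nL(X_j)I(X_j>y).$$
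Fix either $\ell\in\{1,2\}$ and set $\hat\xi_n=\inf\{y:\hat F_{n,\ell}(y)\ge p\}$. If $\hat\xi_n$ is infinite or $\hat f_n^*(\hat\xi_n)=0$, undefined quantities may be given arbitrary values. The proof shows that these events have vanishing probability.

### 2.2 The Original Theorem

With $\Rightarrow$ denoting convergence in distribution, the conclusions at issue are
$$\hat f_n^*(\hat\xi_n)\Rightarrow f(\xi),\qquad \frac1{\hat f_n^*(\hat\xi_n)}\Rightarrow\frac1{f(\xi)},\tag{1}$$
and
$$\begin{aligned}\sqrt{nh}\,\big(\hat f_n^*(\hat\xi_n)-f(\xi)\big)&\Rightarrow N\big(0,L(\xi)f(\xi)\rho_k\big),\\ \sqrt{nh}\left(\frac1{\hat f_n^*(\hat\xi_n)}-\frac1{f(\xi)}\right)&\Rightarrow N\left(0,\frac{L(\xi)\rho_k}{f^3(\xi)}\right).\end{aligned}\tag{2}$$
Theorem 5 of Nakayama (2011) asserts (1) under (N1) below, and (2) under (N1) and (N2).

**(N1)** The density $f$ is continuous near $\xi$, and $f(\xi)>0$. For some $\delta>0$, $E[L^{2+\delta}(X_1)]<\infty$. The kernel is symmetric and continuous, satisfies A1, and has $\int|\psi(t)|\,dt<\infty$. Also, $h\to0$ and $nh^2\to\infty$.

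**(N2)** The function $L$ is continuous at $\xi$, and $f''$ is continuous and bounded near $\xi$. Assumption A2 holds, $\int|t\phi(t)|\,dt<\infty$ and $\int|t\psi(t)|\,dt<\infty$. Also, $nh^4\to\infty$ and $nh^5\to0$.

### 2.3 Textbook Tools

Besides Fubini's theorem, dominated convergence, Markov's inequality and Slutsky's theorem, we use two standard facts.

*Bounded CLT* (a case of Lindeberg's theorem). For each $n$, let $Y_{n1},\ldots,Y_{nn}$ be independent and identically distributed. If $|Y_{nj}|\le c_n$ for constants $c_n\to0$, and $nV[Y_{n1}]\to v<\infty$, then $\sum_j(Y_{nj}-E[Y_{nj}])\Rightarrow N(0,v)$.

*Fourier inversion.* If $w$ and $\tilde w(t)=\int e^{-itx}w(x)\,dx$ are both integrable, then $w(x)=(2\pi)^{-1}\int e^{itx}\tilde w(t)\,dt$ almost everywhere, and everywhere if $w$ is continuous.

## 3 IS KERNEL ESTIMATOR OF THE SPARSITY FUNCTION

Throughout this section, A1 holds, $h\to0$, and $\sigma^2=E[L^2(X_1)]<\infty$.

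### 3.1 A Moment Bound

For a bounded Borel function $b$, real or complex, denote the error of its IS average by
$$\nu_n[b]=\frac1n\sum_{j=1}^nL(X_j)b(X_j)-\int b(x)f(x)\,dx.$$
This is a centered sample mean, so
$$E|\nu_n[b]|\le\big(E|\nu_n[b]|^2\big)^{1/2}\le\frac{\sigma}{\sqrt n}\sup_x|b(x)|.\tag{3}$$
For each sample, $\nu_n$ is integration against a finite signed measure, so Fubini's theorem applies to it. We split the estimator into mean and noise:
$$\hat f_n^*(y)=m_n(y)+Z_n(y),\qquad m_n(y)=\int k_h(y-x)f(x)\,dx,\qquad Z_n(y)=\nu_n[k_h(y-\cdot)].$$

### 3.2 Behavior Near a Fixed Point

The following facts are classical for CMC. The splitting of the kernel in their proof is Bochner's, as used in Theorem 1A of Parzen (1962).

**Lemma 1** Let $f$ be continuous at $y$.

(i) $m_n(z)\to f(y)$ as $n\to\infty$ and $z\to y$ jointly.

(ii) If $L$ is continuous at $y$, then $nhV[Z_n(y)]\to L(y)f(y)\rho_k$. If also $nh\to\infty$, then $\sqrt{nh}\,Z_n(y)\Rightarrow N(0,L(y)f(y)\rho_k)$.

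(iii) If A2 holds and $f$ is essentially bounded and twice differentiable at $y$, then $m_n(y+s)=f(y)+sf'(y)+O(s^2+h^2)$, uniformly in $s$ and $n$.

*Proof.* Choose $\gamma>0$ so that $f$, and in (ii) also $L$, is bounded on $[y-2\gamma,y+2\gamma]$. By A1, the tail of $k_h$ is uniformly small:
$$\varepsilon_n:=\sup_{|u|>\gamma}|k_h(u)|\le\gamma^{-1}\sup_{|x|>\gamma/h}|xk(x)|\to0.$$

(i) For $|z-y|\le\gamma$, the value $m_n(z)$ is within $\varepsilon_n$ of $\int_{|hx|\le\gamma}k(x)f(z-hx)\,dx$. This integral tends to $f(y)$ by dominated convergence.

(ii) By (3), the tail of $k_h$ contributes to $\sqrt{nh}\,Z_n(y)$ a term with second moment at most $h\sigma^2\varepsilon_n^2\to0$, which affects neither limit. The rest is $\sum_j(Y_{nj}-E[Y_{nj}])$, where
$$Y_{nj}=\frac{L(X_j)}{\sqrt{nh}}\,k\Big(\frac{y-X_j}h\Big)I(|y-X_j|\le\gamma).$$
Dominated convergence gives
$$nV[Y_{n1}]=\int_{|hx|\le\gamma}k^2(x)(Lf)(y-hx)\,dx-h\Big(\int_{|hx|\le\gamma}k(x)f(y-hx)\,dx\Big)^2\to L(y)f(y)\rho_k.$$
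Since $|Y_{nj}|$ is at most a constant times $(nh)^{-1/2}$, the bounded CLT applies when $nh\to\infty$.

(iii) Write $f(y+u)=f(y)+uf'(y)+u^2q(u)$. Taylor's theorem gives $q(u)\to f''(y)/2$ as $u\to0$. As $f$ is essentially bounded, so is $q$ on the whole line. By A1 and A2,
$$m_n(y+s)=f(y)+sf'(y)+\int k(x)(s-hx)^2q(s-hx)\,dx,\tag{4}$$
and the integral is $O(s^2+h^2)$. ∎

### 3.3 Consistency and Asymptotic Normality

**Theorem 1** Assume A1, $E[L^2(X_1)]<\infty$ and $h\to0$. Let $f$ be continuous at $\xi$, with $f(\xi)>0$.

(a) Suppose $k$ is Lipschitz, or is continuous with $\int|\psi(t)|\,dt<\infty$. If $nh^2\to\infty$, then (1) holds.

(b) Suppose $k$ is Lipschitz and satisfies A2, $f$ is essentially bounded and twice differentiable at $\xi$, and $L$ is continuous at $\xi$. If $nh^3\to\infty$ and $nh^5\to0$, then (2) holds.

This contains the original theorem. Indeed, (N1) implies the hypotheses of (a). Under (N1) and (N2), Fourier inversion shows that $k$ is Lipschitz with constant $(2\pi)^{-1}\int|t\psi(t)|\,dt$. It also shows that $f$ is essentially bounded, because $\int|\phi(t)|\,dt\le2+\int|t\phi(t)|\,dt$. The other hypotheses of (b) are immediate.

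*Proof.* **Step 1: locating the quantile.** Fix $M>0$ and put $a=M/\sqrt n$. Since $F(\xi)=p$ and $F'(\xi)=f(\xi)>0$, for large $n$ we have
$$F(\xi-a)\le p-af(\xi)/2,\qquad F(\xi+a)\ge p+af(\xi)/2.$$
If $|\hat F_{n,\ell}-F|<af(\xi)/2$ at both points $\xi\pm a$, monotonicity therefore forces $|\hat\xi_n-\xi|\le a$. The error $\hat F_{n,\ell}(y)-F(y)$ equals $\nu_n[I(\cdot\le y)]$ or $-\nu_n[I(\cdot>y)]$. So (3) and Markov's inequality give, for large $n$,
$$P(|\hat\xi_n-\xi|>a)\le\frac{4\sigma}{Mf(\xi)}.\tag{5}$$
Thus $\hat\xi_n-\xi=O_P(n^{-1/2})$.

**Step 2: moving the noise from $\hat\xi_n$ to $\xi$.** Suppose $k$ has Lipschitz constant $\Lambda$, so that it is an indefinite integral of a Borel function $k'$ with $|k'|\le\Lambda$. On the event $|\hat\xi_n-\xi|\le a$, the fundamental theorem of calculus and Fubini's theorem give
$$|Z_n(\hat\xi_n)-Z_n(\xi)|\le\frac1{h^2}\int_{\xi-a}^{\xi+a}\Big|\nu_n\Big[k'\Big(\frac{y-\cdot}h\Big)\Big]\Big|\,dy.$$
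The right side does not involve $\hat\xi_n$. By (3), its mean is at most $2a\sigma\Lambda/(h^2\sqrt n)=2M\sigma\Lambda/(nh^2)$, so it exceeds $M^2/(nh^2)$ with probability at most $2\sigma\Lambda/M$. Combining this with (5), and recalling that $M$ is arbitrary, we get
$$Z_n(\hat\xi_n)=Z_n(\xi)+O_P\Big(\frac1{nh^2}\Big).\tag{6}$$

**Step 3: consistency.** Step 1 and Lemma 1(i) give $m_n(\hat\xi_n)\Rightarrow f(\xi)>0$, so it suffices to show $Z_n(\hat\xi_n)\Rightarrow0$. For Lipschitz $k$ this follows from (6), because (3) gives $E|Z_n(\xi)|\le\sigma\sup|k|/(h\sqrt n)\to0$.

For the other kernels in (a), Fourier inversion gives Parzen's bound
$$|Z_n(y)|\le\frac1{2\pi h}\int|\psi(t)|\,\big|\nu_n[e^{-it(\cdot)/h}]\big|\,dt\qquad\text{for all }y.\tag{7}$$
By (3), the right side has mean at most $\sigma\int|\psi(t)|\,dt/(2\pi h\sqrt n)\to0$. This proves (a).

**Step 4: normality.** Step 1 and Lemma 1(iii) give $m_n(\hat\xi_n)=f(\xi)+O_P(n^{-1/2}+h^2)$. Adding (6) yields
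$$\sqrt{nh}\,\big(\hat f_n^*(\hat\xi_n)-f(\xi)\big)=\sqrt{nh}\,Z_n(\xi)+O_P\Big(\frac1{\sqrt{nh^3}}+\sqrt h+\sqrt{nh^5}\Big).$$
The remainder vanishes, so Lemma 1(ii) gives the first limit in (2). Multiplying by $-1/(\hat f_n^*(\hat\xi_n)f(\xi))$, which tends in probability to $-1/f^2(\xi)$, gives the second. ∎

### 3.4 Comparison with Earlier Approaches

The closest earlier method is that of Parzen (1962). To handle a kernel estimator at a random point, in his case the sample mode, he combines Taylor's theorem with uniform consistency of an estimated derivative. The conditions $\int|t\phi|<\infty$, $\int|t\psi|<\infty$ and $nh^4\to\infty$ in (N2) are those under which his method gives uniform consistency of $(\hat f_n^*)'$. This suggests that the deferred proof takes that route, though we cannot confirm it.

Two other routes are known for CMC. One expands a smoother kernel to higher order, as in Martinez-Iriarte and Sun (2022). The other uses empirical-process theory, as Kato (2012) does for Powell's estimator in quantile regression. The latter can also accommodate a discontinuous kernel, which ours cannot.

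The proof above makes three savings.

- Step 2 replaces a uniform limit theorem for a derivative, a higher-order expansion or a maximal inequality by the expectation of one integral. We never show that $(\hat f_n^*)'$ converges, even at one point, and part (b) uses no Fourier analysis.
- Step 1 uses Markov's inequality at two points. The IS quantile CLTs of Glynn (1996) and Chu and Nakayama (2012) are not needed.
- Lemma 1(ii) discards the kernel tail by (3) and is left with bounded summands. No Lyapunov condition or higher moment of $L$ is needed.

The individual devices are classical. Step 1 is the usual inversion argument for quantiles (Serfling 1980, Section 2.3), and bounding an oscillation by the integral of a derivative is the elementary one-dimensional Sobolev estimate. Our contribution is the observation that, after centering and restricting to an interval of length $O(n^{-1/2})$, the crude bound (3) is already strong enough.

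## 4 THE OTHER THEOREMS OF NAKAYAMA (2011)

The same estimates give the other four theorems of that paper, subject to one correction. Theorem numbers in this section are Nakayama's, and each theorem's original hypotheses are in force.

*Pointwise consistency (Theorem 1) and the CLT centered at the mean (first half of Theorem 4).* These are Lemma 1(i) and (ii), since the mean square error (MSE) is the variance plus the squared bias. Part (i) does not use $\sigma<\infty$.

*Uniform consistency (Theorem 2).* Here $f$ is uniformly continuous, $k$ is continuous with integrable $\psi$, and $nh^2\to\infty$. The bound (7) gives $\sup_y|Z_n(y)|\Rightarrow0$. A uniformly continuous density is bounded, so dominated convergence gives
$$\sup_y|m_n(y)-f(y)|\le\int|k(x)|\sup_y|f(y-hx)-f(y)|\,dx\to0.$$

*Bias and MSE expansions (Theorem 3) and the CLT centered at $f(y)$ (second half of Theorem 4).* Here we add the hypothesis that $f$ is essentially bounded. Dominated convergence in (4) with $s=0$ gives
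$$m_n(y)-f(y)=\tfrac12h^2f''(y)\eta_k+o(h^2).\tag{8}$$
With Lemma 1(ii), this yields the MSE expansion and, when $nh\to\infty$ and $nh^5\to0$,
$$\sqrt{nh}\,\big(\hat f_n^*(y)-f(y)\big)\Rightarrow N\big(0,L(y)f(y)\rho_k\big).\tag{9}$$

The original statements of (8) and (9) require regularity of $f$ only near $y$. The next example shows that this is not enough. Theorem 5 is unaffected, because (N2) makes $f$ essentially bounded.

**Example 1** Take $y=0$, $g=f$, $L=1$, and
$$f(x)=\tfrac14I(|x|\le1)+\tfrac14(x-1)^{-1/2}I(1<x\le2),$$
$$k(x)=\frac{31}2\sum_{r\ge1}8^{-r}I\big(4^r\le|x|\le4^r+4^{-r}\big).$$
Both are densities, $f$ is constant near $0$, and $k$ is symmetric and bounded. On the $r$th pair of intervals, $|xk(x)|=O(2^{-r})$, and the contribution to $\int x^2k(x)\,dx$ is $O(2^{-r})$. So A1 and A2 hold.

For $h=4^{-r}$, restrict the integral $m_n(0)=\int k(x)f(hx)\,dx$ to $[-1/h,1/h]$ and $[1/h,1/h+h]$. This gives
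$$m_n(0)\ge\frac14\big(1-32h^{5/2}\big)+\frac{31}8h^{3/2}\int_0^h(hs)^{-1/2}\,ds=f(0)-8h^{5/2}+\frac{31}4h^{3/2}.$$
Now let $h_n$ be the largest power of $1/4$ not exceeding $n^{-2/9}$, so that $nh^4\to\infty$ and $nh^5\to0$. The bias is at least of order $h^{3/2}$, contradicting (8). Moreover, $\sqrt{nh}\,(m_n(0)-f(0))\to\infty$, so Lemma 1(ii) shows that (9) fails too.

## 5 CONCLUDING REMARKS

We proved Theorem 5 of Nakayama (2011) in full, for both IS quantile estimators, with the single inequality (3) controlling every random error term. Because Theorem 1(b) replaces the Fourier condition on the kernel by a Lipschitz condition, it covers the Epanechnikov kernel used in the experiments of that paper. The original CLT excludes this kernel, since $\int|t\psi(t)|\,dt<\infty$ forces a continuous kernel to be continuously differentiable. The uniform kernel remains outside both theorems, and we do not claim that $nh^3\to\infty$ is necessary for the CLT.
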